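# UNIFORM CONVERGENCE OF SERIES ESTIMATORS OVER LINEAR INDICES AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper characterizes the smoothness needed to estimate $\mathbf E[Y|\lambda(X)]$ at the sample points, uniformly over all linear maps $\lambda$ from $\mathbf R^d$ onto $\mathbf R^k$, $k<d$. The outcome is bounded, $X$ has a bounded density on a cube, and smoothness $s$ is measured in $L_1$. The critical value of $s$ is exactly the supremum of the codimensions of Nikodym sets in $\mathbf R^{k+1}$, defined with sets of positive length in place of segments. Above this value, a series estimator attains Stone's rate $n^{-s/(2s+k)}$ in mean absolute error and the conditional means form a Donsker class. Below it, no estimator improves on the constant zero in the worst case, and the uniform law of large numbers can fail. The critical value is zero for one index and, by the Wang–Zahl theorem, for two. A bound on it independent of $k$ would prove the Minkowski form of the Kakeya conjecture. Even without smoothness, the conditional means have polynomial $L_2$ covering numbers.

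## 1. INTRODUCTION

This paper asks when the conditional means $g_\lambda(x)=\mathbf E[Y|\lambda(X)=\lambda(x)]$ can be estimated simultaneously for all conditioning variables $\lambda$ made of $k$ linear indices. The error of an estimator $\hat g$ is measured by
$$
L_n(\hat g)\triangleq\sup_{\lambda}\frac1n\sum_{i=1}^n|\hat g_\lambda(X_i)-g_\lambda(X_i)|. \tag{1}
$$
We show that the answer is governed exactly by a problem of Kakeya type.

The quantity (1) arises when a criterion function or a test statistic contains a regression on an unknown index. The usual argument replaces $\hat g_\lambda$ by $g_\lambda$, at the cost (1), and then applies a uniform law of large numbers or a Donsker theorem to $\{g_\lambda\}$. Song (2008) provided tools for both steps. He assumed that the conditional density given each index is Hölder continuous in the conditioning value and that every conditional mean is well approximated by the series. From this he derived a bracketing entropy bound, and a rate that is uniform over indices with a nondegenerate Gram matrix. These conditions concern an infinite family of derived objects, and the rate falls short of that of Stone (1982).

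We impose conditions on two primitive functions only: the density of $X$, and its product with $\mathbf E[Y|X]$. The outcome is bounded, the density is bounded and supported in a cube, and both functions have smoothness $s$ in $L_1$. Jumps are allowed when $s\le1$. No lower bound on a density or an eigenvalue is required.

Call a Borel set a Nikodym set if the lines that meet it in positive length cover a set of positive volume. Let $\sigma_k$ be the supremum of the codimensions of such sets in $\mathbf R^{k+1}$. Theorem 1 establishes a dichotomy. If $s>\sigma_k$, uniformity is free: (1) has the order $n^{-s/(2s+k)}$ that is optimal for one known index, and suitable versions of the $g_\lambda$ form a Donsker class. If $s<\sigma_k$ or $s=0$, the data do not reduce the worst-case risk at all. There is then a binary outcome of arbitrarily small mean such that, almost surely, some index makes the conditional probability of success nearly one at every observation.

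The threshold does not depend on the number of covariates. It is zero for $k=1$. It is also zero for $k=2$, by the solution of the three-dimensional Kakeya conjecture by Wang and Zahl (2025). In the other direction, if one fixed degree of smoothness suffices for all $k$, then compact Kakeya sets have full Minkowski dimension in every dimension.

Theorems 2 and 3 describe what survives without smoothness. Under the same boundedness conditions, $\{g_\lambda\}$ has $L_2$ covering numbers of polynomial order. Moreover, the empirical process built from a series estimator converges weakly, although the one built from the true conditional means can diverge.

For a fixed regressor, optimal uniform rates for series estimators were obtained by Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015). Uniformity over conditioning variables was studied by Andrews (1995), Song (2008), and Escanciano, Jacho-Chávez, and Lewbel (2014). Continuity of conditional means in the index is commonly assumed, as in Mammen, Rothe, and Schienle (2012), Kuchibhotla and Patra (2016), and Wu, Bonvini, Kennedy, Brand, and Xie (2026). Much of this literature treats nonlinear indices and the sup norm, which we do not. We know of no earlier result that identifies the smoothness necessary for uniformity over indices.

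Nikodym sets of volume zero go back to Nikodym (1927), and Davies (1952) obtained many lines through each point. Chang, Csörnyei, Héra, and Keleti (2018) build related sets by Baire category, and Di Plinio and Parissis (2021) study maximal averages over subspaces. We borrow random translations from Stein (1961), a projective map from Tao (1999), a product argument from Keleti (2016), and a sampling argument from Dudley (1978). The main new step is Lemma A1. It turns the qualitative absence of small Nikodym sets into a bound that is summable over scales, which is what makes the two halves of Theorem 1 meet.

Section 2 gives definitions and examples, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. Definitions

Fix $1\le k<d$, put $m=d-k$, and write $x=(u,v)\in\mathbf R^k\times\mathbf R^m$. For $\theta\in\Theta\triangleq[-1,1]^{k\times m}$, let $\lambda_\theta(x)=u-\theta v$. Let $\Lambda$ consist of these maps and those obtained from them by permuting the coordinates of $x$. By Cramer's rule applied to a largest minor, every linear map of rank $k$ generates the same $\sigma$-field as a member of $\Lambda$.

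The symbol $|\cdot|$ denotes the largest absolute entry of a vector or matrix. We write $\|\cdot\|_2$ for the $L_2(\mathbf P)$ norm and $\|\cdot\|_{L_1}$, $\|\cdot\|_{L_2}$ for Lebesgue norms. Covering and bracketing numbers for $\|\cdot\|_2$ are $N(\varepsilon,\cdot)$ and $N_{[]}(\varepsilon,\cdot)$. The empirical measure is $\mathbf P_n$, and $\mathbf G_n=\sqrt n(\mathbf P_n-\mathbf P)$. Outer expectation is $\mathbf E^*$. Versions of conditional means take values in $[-1,1]$.

**Assumption 1.** The pairs $W_i=(Y_i,X_i)$ are i.i.d. from $\mathbf P$, $|Y|\le1$, and $X$ has a density $p\le C_0$ that vanishes outside $[0,1]^d$.

Let $F(x)\triangleq p(x)\mathbf E[Y|X=x]$, and let $\Delta_y^r$ be the $r$th difference with step $y$.

**Assumption 2.** With $r=\lfloor s\rfloor+1$, both $H=p$ and $H=F$ satisfy $\|\Delta_y^rH\|_{L_1}\le C_0|y|^s$ for all $y\in\mathbf R^d$.

Let $\mathcal P(s,C_0)$ be the set of laws satisfying both assumptions. For $s<1$, Assumption 2 reads $\int|H(x+y)-H(x)|dx\le C_0|y|^s$. For $s=0$ and $C_0\ge2$, it is void.

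A Borel set $S\subset\mathbf R^{k+1}$ is a *Nikodym set* if the union of the lines that meet $S$ in positive length has positive Lebesgue measure.¹ Define
$$
\sigma_k\triangleq k+1-\inf\{\dim_HS:\ S\subset\mathbf R^{k+1}\text{ is a Nikodym set}\},
$$
where $\dim_H$ is Hausdorff dimension. Then $0\le\sigma_k\le k$. In this form, the Nikodym conjecture asserts that $\sigma_k=0$.

A *Kakeya set* is a compact set containing a unit segment in every direction. The Minkowski form of the Kakeya conjecture asserts that such a set has full Minkowski dimension. Its usual discretized form is the case $\beta=0$ of the following statement.

$\mathsf{Kak}(k,\beta)$: For each $\varepsilon>0$ there is $\eta>0$ such that the following holds for small $\delta$. Take at least $\delta^{-k+\eta}$ tubes of length one and radius $\delta$ in the unit ball of $\mathbf R^{k+1}$, with $\delta$-separated directions. Any measurable set that fills at least a fraction $\delta^\eta$ of each tube has volume at least $\delta^{\beta+\varepsilon}$.

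We use three known cases: $\mathsf{Kak}(1,0)$ (Córdoba, 1977), $\mathsf{Kak}(2,0)$ (Wang and Zahl, 2025, Thm. 1.2), and $\mathsf{Kak}(k,(k-1)/2)$ (Wolff, 1995).

### 2.2. Examples

*2.2.1. Semiparametric Least Squares.* The estimator of Ichimura (1993) minimizes a criterion of the form $\mathbf P_n(Y-\hat g_\lambda)^2$. Uniformly in $\lambda$, this differs from $\mathbf P_n(Y-g_\lambda)^2$ by at most $4L_n(\hat g)$ when $|\hat g_\lambda|\le1$. The latter criterion converges uniformly when $\{g_\lambda\}$ is a Donsker class. Eligibility rules and thresholds produce jumps in $p$ or $F$, which makes $L_1$ a natural norm for smoothness.

*2.2.2. Two Indices.* Models with an endogenous dummy variable have one index for the outcome and one for participation (Vytlacil and Yildiz, 2007). The exogeneity test discussed by Song (2008) conditions on both. With linear indices in continuous covariates, this is the case $k=2$.

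## 3. UNIFORM CONVERGENCE OF SERIES ESTIMATORS

Every index takes values in $\mathbf T\triangleq[-d,d]^k$, which we regard as a torus. For an integer $M$ and a weight function $\omega$, define
$$
\Phi(t)\triangleq(2d)^{-k}\sum_{\xi\in\mathbf Z^k}\prod_{l=1}^k\omega(\xi_l/M)\,e^{i\pi\xi't/d}.
$$
We use the de la Vallée Poussin weight $\omega(z)=1\wedge(2-|z|)_+$ in Section 3.1 and the Fejér weight $\omega(z)=(1-|z|)_+$ in Section 3.2. The number $K$ of nonzero terms is of order $M^k$. Put
$$
\hat a_\lambda(t)\triangleq\frac1n\sum_{i=1}^nY_i\Phi(t-\lambda(X_i)),\qquad
\hat q_\lambda(t)\triangleq\frac1n\sum_{i=1}^n\Phi(t-\lambda(X_i)).
$$
For $\tau\ge0$, let $\psi_\tau(a,q)\triangleq a/\max\{|a|,q,\tau\}$, with $0/0=0$. Our estimator is the ratio of these two trigonometric series:
$$
\hat g_\lambda(x)\triangleq\psi_\tau\big(\hat a_\lambda(\lambda(x)),\hat q_\lambda(\lambda(x))\big). \tag{2}
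$$

### 3.1. Uniform Convergence with $L_1$ Smoothness

**THEOREM 1.** *Let $C_0$ be sufficiently large, depending on $d$ and $s$.*

*(i) Suppose that $s>\sigma_k$. Take $M=\lceil n^{1/(2s+k)}\rceil$ and $\tau=n^{-1/2}$. Each $\mathbf P\in\mathcal P(s,C_0)$ has versions of the conditional means such that $\{g_\lambda:\lambda\in\Lambda\}$ is $\mathbf P$-Donsker and*
$$
\mathbf E^*L_n(\hat g)\le Cn^{-s/(2s+k)},
$$
*where $C$ depends only on $(d,k,s,C_0)$. No estimator has a worst-case risk of smaller order, even for the single index $\lambda(x)=u$.*

*(ii) Suppose that $0<s<\sigma_k$ or $s=0$. For every $\varepsilon>0$ there is $\mathbf P\in\mathcal P(s,C_0)$, with $p$ infinitely differentiable and $Y\in\{0,1\}$, such that $\mathbf EY\le\varepsilon$ and, for any choice of versions, almost surely*
$$
\sup_{\lambda\in\Lambda}\min_{i\le n}g_\lambda(X_i)=1\quad\text{for all }n. \tag{3}
$$
*Moreover, for every $n$, every choice of versions, and every estimator $\tilde g$,*
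$$
\sup_{\mathbf P\in\mathcal P(s,C_0)}\mathbf E^*L_n(\tilde g)\ge1. \tag{4}
$$

Because $\mathbf Pg_\lambda=\mathbf EY$ for every $\lambda$, (3) with $\varepsilon<1$ rules out the Glivenko–Cantelli property. It therefore also rules out finite bracketing numbers at small radii. The bound in (4) is attained by the estimator $\tilde g=0$. Both statements hold already for indices with rational coefficients, so they are not caused by null sets.

For the population loss $\sup_\lambda\mathbf P|\hat g_\lambda-g_\lambda|$, the proof gives the rate in (i) for every $s>0$. The threshold arises because the index can be chosen after seeing the points at which $g_\lambda$ is evaluated. Its level sets through those points may then run inside a set that is too small to be sampled.

**PROPOSITION 1.**

*(i) $\mathsf{Kak}(k,\beta)$ implies $\sigma_k\le\beta$. Hence $\sigma_1=\sigma_2=0$, and $\sigma_k\le(k-1)/2$ for all $k$.*

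*(ii) If a Kakeya set in $\mathbf R^l$ has lower Minkowski dimension $l-\beta$, then $\sigma_k\ge\beta\lfloor(k+1)/l\rfloor-1$ for all $k$.*

For given $(k,d,s)$, consider the following properties. Each is required for every $C_0$, with suitable versions.

(a) $\{g_\lambda\}$ is Glivenko–Cantelli for every $\mathbf P\in\mathcal P(s,C_0)$.

(b) $\{g_\lambda\}$ is Donsker for every $\mathbf P\in\mathcal P(s,C_0)$.

(c) Some estimator has $\sup_{\mathcal P(s,C_0)}\mathbf E^*L_n\to0$.

(d) The estimator in Theorem 1(i) has $\sup_{\mathcal P(s,C_0)}\mathbf E^*L_n=O(n^{-s/(2s+k)})$.

Theorem 1 and Proposition 1 immediately give the following.

**COROLLARY 1.**

*(i) Fix $k<d$. Any one of (a)–(d) holds for all $s>0$ if and only if $\sigma_k=0$.*

*(ii) For $k=1$ and $k=2$, all four properties hold for every $d>k$ and every $s>0$. Properties (a)–(c) fail at $s=0$.*

*(iii) Suppose that for one value of $s$, property (a) or (c) holds for infinitely many $k$, each with some $d>k$. Then the Minkowski form of the Kakeya conjecture is true in every dimension.*

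### 3.2. Uniform Convergence without Smoothness

We now drop Assumption 2 and let the outcome vary as well. Let $\mathcal A$ be a class of measurable functions of $W$ bounded by one. Define $g_{\alpha,\lambda}$, $\hat g_{\alpha,\lambda}$, and $F_\alpha$ with $\alpha(W)$ in place of $Y$.

**THEOREM 2.** *Under Assumption 1, there is $C$ depending only on $(d,k,C_0)$ such that, for $0<\varepsilon<1$,*
$$
N(\varepsilon,\{g_{\alpha,\lambda}:(\alpha,\lambda)\in\mathcal A\times\Lambda\})\le C\varepsilon^{-18k(d-k)}N(\varepsilon/2,\mathcal A).
$$

This bound has the form of the one in Lemma A2 of Song (2008), with balls in place of brackets and no continuity assumption. By Theorem 1(ii), balls cannot be replaced by brackets. The proof counts cells of a hyperplane arrangement determined by randomly chosen Fourier frequencies.

**THEOREM 3.** *Suppose that Assumption 1 holds and $\int_0^1\sqrt{\log N_{[]}(\varepsilon,\mathcal A)}\,d\varepsilon<\infty$. Use Fejér weights, with $K\to\infty$, $\tau\to0$, and $K(\log n)^2/(\tau\sqrt n)\to0$. Then*
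$$
\sup_{(\alpha,\lambda)\in\mathcal A\times\Lambda}\|\hat g_{\alpha,\lambda}-g_{\alpha,\lambda}\|_2=o_P(1).
$$
*Let $\varphi(w,z)$ be bounded, measurable, and Lipschitz in $z$ uniformly in $w$. Write $\varphi[g]=\varphi(W,g(X))$. Then $\mathbf G_n\varphi[\hat g_{\alpha,\lambda}]$ converges weakly in $\ell^\infty(\mathcal A\times\Lambda)$ to a tight centered Gaussian process with the covariances of $\varphi[g_{\alpha,\lambda}]$.*²

Take $\varphi(w,z)=z$ and a law from Theorem 1(ii). The supremum of the process built from the true conditional means is at least $(1-\varepsilon)\sqrt n$. The supremum of the process built from their estimates is bounded in probability.

## 4. CONCLUSION

For bounded outcomes and bounded densities on a cube, four properties of regressions on $k$ linear indices share one $L_1$ smoothness threshold. They are the uniform law of large numbers, the Donsker property, uniform consistency at the sample points, and attainment of Stone's rate. The threshold is the Nikodym codimension $\sigma_k$, which vanishes for one and two indices. We do not compute $\sigma_k$ for $k\ge3$, although any further case of $\mathsf{Kak}(k,\beta)$ transfers through Proposition 1. We also leave open the boundary case $s=\sigma_k>0$ and the extension to nonlinear indices.

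## NOTES

1. This union is analytic and hence Lebesgue measurable. The customary definition asks that each line share a segment with $S$. Allowing any set of positive length makes the conjecture formally stronger.

2. The function $\hat g_{\alpha,\lambda}$ is held fixed in the integral under $\mathbf P$. The theorem does not address the drift $\sqrt n\,\mathbf P(\varphi[\hat g_{\alpha,\lambda}]-\varphi[g_{\alpha,\lambda}])$.

## APPENDIX: Mathematical Proofs

Constants $C$ may change from line to line. In the proof of Theorem 1 they depend only on $(d,k,s,C_0)$. We cite van der Vaart and Wellner (1996) as VW. There are finitely many permutations of the coordinates, so we treat $\{\lambda_\theta\}$ and use $\theta$ as the subscript. Dyadic cubes are closed, a cube of *level* $j$ has side $2^{-j}$, and $3Q$ is the concentric triple of $Q$.

Define
$$
R_\theta H(t)\triangleq\int_{[0,1]^m}H(t+\theta w,w)\,dw,\qquad T_\theta H\triangleq(R_\theta H)\circ\lambda_\theta .
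$$
Then $\|R_\theta H\|_{L_1}\le\|H\|_{L_1}$. The density of $\lambda_\theta(X)$ is $q_\theta\triangleq R_\theta p\le C_0$, and $\psi_0(T_\theta F,T_\theta p)$ is a version of $g_\theta$. Hence
$$
\mathbf E|T_\theta H(X)|\le C_0\|H\|_{L_1},\qquad \mathbf P\{T_\theta p(X)\le\kappa\}\le(2d)^k\kappa. \tag{A.1}
$$

The value $\psi_\tau(a,q)$ is $a/(q\vee\tau)$ clipped to $[-1,1]$. Multiplying a number by $c\in[0,1]$ changes its clipped value by at most $1-c$. Therefore, whenever $q\vee\tau>0$,
$$
|\psi_\tau(a,q)-\psi_\tau(\tilde a,\tilde q)|\le\frac{|a-\tilde a|+|q-\tilde q|}{q\vee\tau}, \tag{A.2}
$$
where the case $\tau=0$ follows by a limit. Suppose that the arguments are random and $\mathbf P\{q\le\kappa\}\le C\kappa$ for all $\kappa>0$. Splitting on $\{q\le\kappa\}$ and optimizing over $\kappa$ gives
$$
\|\psi_\tau(a,q)-\psi_\tau(\tilde a,\tilde q)\|_2\le C(\|a-\tilde a\|_2+\|q-\tilde q\|_2)^{1/3}. \tag{A.3}
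$$

For a finite, uniformly bounded class $\mathcal H$, Bernstein's inequality gives
$$
\mathbf E\max_{\mathcal H}|\mathbf G_nh|\le C\max_{\mathcal H}\|h\|_2\sqrt{\log(2\#\mathcal H)}+C\frac{\log(2\#\mathcal H)}{\sqrt n} \tag{A.4}
$$
(van der Vaart, 1998, Lem. 19.33). Chain over the radii $\rho2^{-j}$ down to $n^{-1/2}$, and apply (A.4) to each of the $O(\log n)$ links and to the remainder. For $\rho\le1$ this yields
$$
\mathbf E\max_{\|h-\tilde h\|_2\le\rho}|\mathbf G_n(h-\tilde h)|\le C\int_0^\rho\sqrt{1+\log N(\varepsilon,\mathcal H)}\,d\varepsilon+C\frac{\log(2\#\mathcal H)\log n}{\sqrt n}. \tag{A.5}
$$

### A.1. The Proof of the Main Results

**Proof of Theorem 1(i).** Let $r_n=n^{-s/(2s+k)}$. Take the versions, the grid $\Theta_n$, and the rounding map $\theta\mapsto\theta^\circ$ of Lemma A2. We show the following.

(A) $\mathbf E^*\sup_\theta\mathbf P|\hat g_\theta-g_\theta|\le Cr_n$.

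(B) $\mathbf E\max_{\theta\in\Theta_n}\big|(\mathbf P_n-\mathbf P)|\hat g_\theta-g_\theta|\big|\le Cr_n$.

(C) The class $\{g_\theta\}$ is Donsker.

(D) The minimax risk at $\theta=0$ is at least $r_n/C$.

By (A.2), $|\hat g_\theta-\hat g_{\theta^\circ}|\le CKMn^{-4}/\tau\le C/n$ on $[0,1]^d$. Together with Lemma A2, (A) and (B) therefore give the risk bound.

*Proof of (A).* Put $a_\theta=R_\theta F$. By (A.1) and (A.2),
$$
\mathbf P|\hat g_\theta-g_\theta|\le\|\hat a_\theta-a_\theta\|_{L_1}+\|\hat q_\theta-q_\theta\|_{L_1}+C\tau,
$$
with norms taken on $\mathbf T$. Because $\Delta_z^rR_\theta H=R_\theta\Delta^r_{(z,0)}H$, the functions $a_\theta$ and $q_\theta$ inherit Assumption 2. The kernel satisfies $\|\Phi\|_{L_1}\le3^k$ and reproduces trigonometric polynomials of degree at most $M$ in each variable. Jackson's theorem (Nikol'skii, 1975, Ch. 5) thus gives
$$
\|\Phi*a_\theta-a_\theta\|_{L_1}+\|\Phi*q_\theta-q_\theta\|_{L_1}\le CM^{-s}.
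$$

Let $Z_\theta=\|\hat a_\theta-\Phi*a_\theta\|_{L_1}+\|\hat q_\theta-\Phi*q_\theta\|_{L_1}$. By Parseval's identity, $\mathbf EZ_\theta\le C\sqrt{K/n}$. Changing one observation changes $Z_\theta$ by at most $C/n$. The bounded differences inequality gives
$$
\mathbf E\max_{\Theta_n}Z_\theta\le C\sqrt{K/n}+C\sqrt{(\log n)/n}\le Cr_n.
$$
Finally, $Z_\theta$ is $CKM$-Lipschitz in $\theta$, so the bound extends to $\Theta$. This step uses only $s>0$. ■

*Proof of (B).* For fixed $\theta$, the estimator lies in the class $\mathcal H_\theta$ of functions $\psi_\tau(a,q)\circ\lambda_\theta$, where $a$ and $q$ range over a $K$-dimensional linear space. For $-1\le y<1$, the inequality $y<\psi_\tau(a,q)$ is a fixed Boolean combination of $q\ge\tau$, $a-yq>0$, and $a-y\tau>0$. Hence $\mathcal H_\theta$ is a VC subgraph class of index at most $CK$. Theorems 2.6.7 and 2.14.1 of VW give
$$
\mathbf E\sup_{h\in\mathcal H_\theta}\big|(\mathbf P_n-\mathbf P)|h-g_\theta|\big|\le C\sqrt{K/n}.
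$$
This supremum also has bounded differences $C/n$. We maximize over $\Theta_n$ as in (A). ■

*Proof of (C).* By Theorem 2 with a singleton $\mathcal A$, the class is totally bounded and has a finite entropy integral. Apply (A.5) to $\{g_\theta:\theta\in\Theta_n\}$, whose cardinality is polynomial in $n$. By Lemma A2, both $\sup_\theta|\mathbf G_n(g_\theta-g_{\theta^\circ})|$ and $\sup_\theta\|g_\theta-g_{\theta^\circ}\|_2$ tend to zero, the first in outer probability. Thus $\mathbf G_n$ is asymptotically equicontinuous on the whole class. ■

*Proof of (D).* Fix a smooth density $p$ that is positive on the open cube, and let $h=n^{-1/(2s+k)}$. Place at least $h^{-k}/C$ nonoverlapping cubes of side $h/2$ in $[1/4,3/4]^k$, each carrying a rescaled smooth bump $0\le\chi_j\le1$. Let $Y\in\{-1,1\}$ have conditional mean $c_0h^s\sum_j\pm\chi_j(u)$. For small $c_0$, these laws belong to $\mathcal P(s,C_0)$.

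Let $n_j$ count the observations with $u$ in the $j$th cube, and let $S_j\le n_j$ be the sum of $\chi_j$ over the sample. Given the covariates, flipping the $j$th sign changes the law of the outcomes by at most $Cc_0h^s\sqrt{n_j}$ in total variation. Assouad's lemma, applied conditionally, bounds the Bayes risk from below by
$$
\frac{c_0h^s}{n}\sum_j\mathbf E\big[S_j(1-Cc_0h^s\sqrt{n_j})\big].
$$
Here $\mathbf ES_j\ge nh^k/C$, $\mathbf En_j^{3/2}\le C(nh^k)^{3/2}$, and $h^s\sqrt{nh^k}=1$. For small $c_0$, the bound is at least $h^s/C=r_n/C$. ■

**Proof of Theorem 1(ii).** There is a Nikodym set in $\mathbf R^{k+1}$ whose $(k+1-s)$-dimensional Hausdorff measure is zero. For $s<\sigma_k$, this follows from the definition of $\sigma_k$. For $s=0$, take the product of a planar Nikodym set of area zero (Nikodym, 1927) with $\mathbf R^{k-1}$.

The union of the images of this set under all invertible rational affine maps is also null for that Hausdorff measure. Cover it by dyadic cubes $Q$ with $\sum_Q\operatorname{side}(Q)^{k+1-s}\le\varepsilon'<1$. Let $O$ be the union of the interiors of the cubes $3Q$.

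By mollification, choose smooth functions $0\le\chi_j\le1$ that equal one on the triples of the covering cubes of level $j$. They can be taken to vanish at distance more than $2^{1-j}$ from these triples and to have derivatives of order $l\le r$ bounded by $C2^{jl}$. The support of $\chi_j$ has volume at most $C\varepsilon'2^{-js}$, and these volumes sum to at most $C\varepsilon'$. Put
$$
f\triangleq1-\prod_j(1-\chi_j)=\sum_jf_j,\qquad f_j\triangleq\chi_j\prod_{i<j}(1-\chi_i).
$$
Then $0\le f\le1$, $f$ is lower semicontinuous, and $f=1$ on $O$. By Leibniz's rule, derivatives of $f_j$ of order $l\le r$ are bounded by $C(\sum_{i\le j}2^i)^l\le C2^{jl}$.

Let $X$ have i.i.d. coordinates with a smooth density that is positive exactly on $(0,1)$. Let $Y$ be Bernoulli with success probability $f$, evaluated at the first $k+1$ coordinates. Then $\mathbf EY\le C\varepsilon'$, which is at most $\varepsilon$ for small $\varepsilon'$. For $s>0$,
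$$
\|\Delta_y^rF\|_{L_1}\le C\sum_j2^{-js}\min\{1,(2^j|y|)^r\}\le C|y|^s.
$$
Hence $\mathbf P\in\mathcal P(s,C_0)$.

Take $\theta$ with first column $c$ and all other columns zero. By independence of the coordinates, we may suppose that $d=k+1$. A version of the conditional mean is
$$
g_c(x)=\frac{\int(pf)(x+t(c,1))\,dt}{\int p(x+t(c,1))\,dt}.
$$
For $x$ in the open cube, it is lower semicontinuous in $c$ by Fatou's lemma.

By Lemma A4 and Baire's theorem, there is almost surely a dense set of vectors $w$ such that, for every $i$, almost all of the line $X_i+\mathbf Rw$ lies in $O$. Choose such a $w$ proportional to $(c,1)$ with $|c|<1$. Then $g_c(X_i)=1$ for all $i$. By lower semicontinuity, (3) holds with the supremum restricted to rational $c$. For these countably many indices, any other versions agree with ours at the sample points almost surely. This proves (3).

For (4), compare the laws of $(Y,X)$ and $(-Y,X)$, coupled in the obvious way. With probability at least $1-n\varepsilon$, all the $Y_i$ vanish and the two samples coincide. On this event, (3) for rational indices and the triangle inequality show that the two losses sum to at least 2. One of the two risks is therefore at least $1-n\varepsilon$. Let $\varepsilon\to0$. ■

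**Proof of Proposition 1.** The map $\iota(u,t)=(u/t,1/t)$ is a locally Lipschitz involution of $\mathbf R^k\times(\mathbf R\setminus\{0\})$. It exchanges nonhorizontal lines through $(c,0)$ with lines of direction $(c,1)$.

(i) Let $S$ be a Nikodym set. After permuting coordinates, the nonhorizontal lines that meet $S$ in positive length cover positive volume. By Fubini's theorem and a translation, they pass through $(c,0)$ for a set of $c$ of positive measure. Thus $S'=\iota(S\cap\{t\ne0\})$ meets a line of direction $(c,1)$ in positive length for each such $c$. By countable subadditivity, these lengths inside one Euclidean ball of radius $1/4$ are bounded below, for a bounded set of $c$ of positive outer measure.

Let $\nu>\dim_HS$. Cover the part of $S'$ in that ball by balls of radii $2^{-j}$, $j\ge j_0$, with at most $2^{j\nu}$ of each radius. Here $j_0$ can be arbitrarily large. By pigeonholing twice, there is $j$ such that the balls of radius $\delta=2^{-j}$ cover length at least $j^{-2}/C$ on lines whose slopes have outer measure at least $j^{-2}/C$. Select at least $\delta^{-k}j^{-2}/C$ of these lines with $\delta$-separated directions. The doubled balls fill at least a fraction $j^{-2}/C$ of a tube around each. For large $j_0$, $\mathsf{Kak}(k,\beta)$ gives $C\delta^{k+1-\nu}\ge\delta^{\beta+\varepsilon}$. Hence $\dim_HS\ge k+1-\beta$.

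(ii) Let $B$ be the Kakeya set and $I=\lfloor(k+1)/l\rfloor$. The set $B'=B^I\times[0,1]^{k+1-lI}$ contains a nondegenerate segment in every direction. Its lower Minkowski dimension, and hence its Hausdorff dimension, is at most $k+1-\beta I$. Through every point $(c,0)$ there passes a line that meets $\iota(B'\cap\{t\ne0\})$ in positive length. The union of all vertical translates of this image is therefore a $\sigma$-compact Nikodym set. Its dimension is at most $k+2-\beta I$. ■

**Proof of Theorem 2.** Conditional expectation is a contraction in $\|\cdot\|_2$. It therefore suffices to cover $\{g_{\alpha,\theta}:\theta\in\Theta\}$ at radius $\varepsilon/2$ for one function $\alpha$ bounded by one. Apply Lemma A3 to the complex function $H=F_\alpha+ip$, for which $\|H\|_{L_2}^2\le2C_0$, at radius $c_0\varepsilon^3$. Because $p\le C_0$, this covers the pairs $(T_\theta F_\alpha,T_\theta p)$ in $\|\cdot\|_2$ at radius $Cc_0\varepsilon^3$. For small $c_0$, (A.1) and (A.3) give the claim. ■

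**Proof of Theorem 3.** Put $\bar g_{\alpha,\theta}=\psi_\tau(T_\theta(\Phi*F_\alpha),T_\theta(\Phi*p))$, where convolution acts on $u\in\mathbf T$. This is (2) with the two series replaced by their expectations. We show the following.

(E) $\sup_{\alpha,\theta}\|\bar g_{\alpha,\theta}-g_{\alpha,\theta}\|_2\to0$.

(F) $\sup_{\alpha,\theta}\|\hat g_{\alpha,\theta}-\bar g_{\alpha,\theta}\|_2$ and $\sup_{\alpha,\theta}|\mathbf G_n(\varphi[\hat g_{\alpha,\theta}]-\varphi[\bar g_{\alpha,\theta}])|$ are $o_P(1)$.

(G) $N(\varepsilon,\{\bar g_{\alpha,\theta}\})\le C\varepsilon^{-18km}N(\varepsilon/C,\mathcal A)$, uniformly in $n$.

*Proof of (E).* The set $\{F_\alpha\}\cup\{p\}$ is totally bounded in $L_2$, so Fejér means converge uniformly on it. The operator $T_\theta$ is a contraction in $L_2$ by (A.9) below. Apply (A.3), and note that replacing $\psi_\tau$ by $\psi_0$ costs at most $C\sqrt\tau$ by (A.1). ■

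*Proof of (F).* Consider the real and imaginary parts of $\alpha(W)e^{i\pi\xi'\lambda_\theta(X)/d}$, with $|\xi|\le M$. Their bracketing entropy is at most $\log N_{[]}(\varepsilon/C,\mathcal A)+C\log(n/\varepsilon)$. By Theorem 2.14.2 of VW, all the Fourier coefficients are estimated with error $O_P(\sqrt{(\log n)/n})$ uniformly. Parseval's identity and (A.2) give
$$
\sup_{\alpha,\theta}\|\hat g_{\alpha,\theta}-\bar g_{\alpha,\theta}\|_2=O_P\big(\tau^{-1}\sqrt{K(\log n)/n}\big).
$$
All the functions $\hat g$ and $\bar g$ have the form $\psi_\tau(a,q)\circ\lambda_\theta$, where $a$ and $q$ have $K$ bounded coefficients. This class has a $1/n$-net in the sup norm with log cardinality at most $CK\log n$. Apply (A.4) to differences of close pairs in this net. The second supremum is then $O_P(K\log n/(\tau\sqrt n))$. ■

*Proof of (G).* We use the covering argument of Devroye and Wagner (1980). The Fejér kernel satisfies $0\le\Phi(t)\le C\prod_lM(1+M|t_l|)^{-2}$ on $\mathbf T$, and $\Phi(t)\ge M^k/C$ for $|t|\le d/M$. Partition $\mathbf T$ into cells $I$ of side $d/M$. The lower bound gives $\int_Iq_\theta/(\Phi*q_\theta)\le CM^{-k}$. Summing over cells yields
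$$
\int_{\mathbf T}\frac{q_\theta}{\Phi*q_\theta}\le C,\qquad
\sup_z\int_{\mathbf T}\frac{\Phi(t-z)q_\theta(t)}{(\Phi*q_\theta)(t)}\,dt\le C.
$$
The first bound gives $\mathbf P\{T_\theta(\Phi*p)(X)\le\kappa\}\le C\kappa$. The second, with the Cauchy–Schwarz inequality, gives $\|\bar g_{\alpha,\theta}-\bar g_{\tilde\alpha,\theta}\|_2\le C\|\alpha-\tilde\alpha\|_2$. Now repeat the proof of Theorem 2 with $H=\Phi*(F_\alpha+ip)$. ■

Uniform consistency follows from (E) and (F). By Theorem 2, the index set is totally bounded for the semimetric $\|g_{\alpha,\lambda}-g_{\tilde\alpha,\tilde\lambda}\|_2$. Apply (A.5) to a sup norm $C/n$-net of $\{\varphi[\bar g_{\alpha,\lambda}]\}$, chosen within that class and with log cardinality at most $CK\log n$. By (E) and (G), the process $\mathbf G_n\varphi[\bar g_{\alpha,\lambda}]$ is asymptotically equicontinuous for this semimetric. Its finite-dimensional distributions converge by (E) and the central limit theorem. Theorems 1.5.4 and 1.5.7 of VW, together with (F), complete the proof. ■

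### A.2. Auxiliary Results

For integers $b\ge1$, let $\delta_b\triangleq2^{-2^b}$. Given $s$ and $C_1$, a *$b$-set* is a set
$$
V=\bigcup_{2^b<j\le2^{b+1}}U_j\subset\mathbf R^d,
$$
where $U_j$ is a union of dyadic cubes of level $j$ with $\operatorname{vol}(U_j)\le C_12^{-js}$. Its cubes have sides between $\delta_b^2$ and $\delta_b$. Let $\Theta_{\mathbf Q}$ be the set of rational points of $\Theta$.

**LEMMA A1.** *If $s>\sigma_k$, there are $\gamma>0$ and numbers $\ell_b\ge0$ with $\sum_b\ell_b<\infty$ such that every $b$-set $V$ satisfies*
$$
\operatorname{vol}\Big\{y\in[0,1]^d:\sup_{\theta\in\Theta_{\mathbf Q}}T_\theta1_V(y)>\ell_b\Big\}\le\delta_b^\gamma. \tag{A.6}
$$

**Proof of Lemma A1.** Fix $0<2\gamma<s-\sigma_k$. Let $\ell_b$ be the least nonnegative number for which (A.6) holds for all $b$-sets. Suppose that $\sum_b\ell_b=\infty$. We construct a Nikodym set whose codimension exceeds $\sigma_k$.

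*Stages.* If $\ell_b>0$, there are a $b$-set $V_b=\bigcup_jU_j$, a Borel set $G_b\subset[0,1)^d$ of volume greater than $\delta_b^\gamma$, and a Borel map $\theta_b:G_b\to\Theta_{\mathbf Q}$ such that
$$
T_{\theta_b(y)}1_{V_b}(y)>\ell_b/2\qquad(y\in G_b). \tag{A.7}
$$
Choose an integer $D\ge1$ with $2^D\gamma\ge3(d+k)$. The series $\sum\ell_b$ diverges along some residue class modulo $D$. Call $b$ a *stage* if it belongs to this class, $\ell_b>0$, and $b\ge b_0$. Put $\rho_b=\delta_{b-D}^3$. For large $b_0$, with sums taken over stages,
$$
\rho_b^{-(d+k)}\le\delta_b^{-\gamma},\qquad(m+1)\sum_b\rho_b\le\tfrac12,\qquad2(m+1)\sum_{b'>b}\rho_{b'}\le\delta_b^2. \tag{A.8}
$$

*The set.* At each stage, draw $\zeta_b$ uniformly from $[-1,1]^m$, and draw $\lceil\delta_b^{-\gamma}\rceil$ points $z_{b,i}$ uniformly from the torus $\mathbf R^d/\mathbf Z^d$. All draws are independent. For $c\in\Gamma_b\triangleq\rho_b\mathbf Z^k\cap[-1,1]^k$, define a map from $\mathbf R^k\times\mathbf R$ to this torus by
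$$
A_{b,i,c}(u,t)\triangleq z_{b,i}+\big((u-tc)/\rho_b,\ t\zeta_b\big).
$$
For $2^b<j\le2^{b+1}$, *mark* a dyadic cube $Q\subset[-3,3]^{k+1}$ of level $j$ if $A_{b,i,c}(Q)$ meets $U_j$ modulo $\mathbf Z^d$ for some $i$ and $c$.

Each map is $2/\rho_b$-Lipschitz and sends the center of $Q$ to a uniform point. It therefore marks $Q$ with probability at most $C\rho_b^{-d}2^{-js}$. By (A.8), the expected number of marked cubes of level $j$ is at most
$$
C2^{j(k+1)}\delta_b^{-\gamma}\rho_b^{-(d+k)}2^{-js}\le C2^{j(k+1-s+2\gamma)}.
$$
Let $S$ be the Borel set of points that lie in $3Q$ for infinitely many marked cubes $Q$. For each $\nu>k+1-s+2\gamma$, the sum of $\operatorname{side}(Q)^\nu$ over marked cubes has finite expectation. Hence, almost surely,
$$
\dim_HS\le(k+1-s+2\gamma)_+<k+1-\sigma_k.
$$

*The lines.* Fix $x\in[0,1]^{k+1}$. We define a slope stage by stage, starting from zero. At stage $b$, round the current slope to a nearest $c\in\Gamma_b$, breaking ties by a fixed rule. Look for the first $i$ such that $y=A_{b,i,c}(x)$ belongs to $G_b$. If there is one, set
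$$
c_b=c+\rho_b\theta_b(y)\zeta_b.
$$
Otherwise set $c_b=c$. The slope changes by at most $(m+1)\rho_b$. By (A.8), the slopes stay in $[-1/2,1/2]^k$ and converge to a limit $c_\infty(x)$, with $2|c_\infty(x)-c_b|\le\delta_b^2$.

Condition on the earlier stages, which determine $c$. The points $A_{b,i,c}(x)$ are then i.i.d. uniform and jointly independent of $\zeta_b$. The search succeeds with probability at least $1-e^{-1}$. When it does, for fixed $t\in[1,2]$,
$$
A_{b,i,c}\big(x+t(c_b,1)\big)=y+\big(\theta_b(y)t\zeta_b,\ t\zeta_b\big).
$$
The vector $t\zeta_b$ has density at least $4^{-m}$ on $[-1,1]^m$. By (A.7), the conditional probability that the search succeeds and the displayed point lies in $V_b$ modulo $\mathbf Z^d$ is at least
$$
(1-e^{-1})4^{-m}\ell_b/2.
$$
On this event, $x+t(c_b,1)$ lies in a marked cube $Q$ of side at least $\delta_b^2$. Consequently $x+t(c_\infty(x),1)\in3Q$.

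These conditional probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, $x+t(c_\infty(x),1)\in S$ almost surely. The construction is jointly measurable in $x$, $t$, and the draws. By Fubini's theorem, almost every realization has this property for almost every $(x,t)$. Thus $S$ is almost surely a Nikodym set, which contradicts its dimension. ■

**LEMMA A2.** *Suppose that $s>\sigma_k$. There are an integer $A\ge4$ and numbers $\varepsilon_n\to0$, depending only on $(d,k,s,C_0)$, with the following property. Let $\Theta_n=\Theta\cap n^{-A}\mathbf Z^{k\times m}$, and let $\theta^\circ$ be a point of $\Theta_n$ nearest to $\theta$. Every $\mathbf P\in\mathcal P(s,C_0)$ has versions, not depending on $n$, such that*
$$
\mathbf E^*\sup_{\theta\in\Theta}(\mathbf P_n+\mathbf P)|g_\theta-g_{\theta^\circ}|\le\varepsilon_nn^{-1/2}.
$$

**Proof of Lemma A2.** *Versions.* Let $\phi_0$ be a smooth, compactly supported probability density on $\mathbf R^d$. For $H\in\{p,F\}$, put
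$$
H_j(x)=\sum_{l=1}^r(-1)^{l+1}\binom rl\int H(x+l2^{-j}y)\phi_0(y)\,dy.
$$
Then $|H_j|\le C$ and $H_j$ is $C2^j$-Lipschitz. Up to sign, $H-H_j$ is an average of $r$th differences, so $\|H-H_j\|_{L_1}\le C2^{-js}$. Replace $H$ by $\limsup_jH_j$, which changes it only on a null set. Define $g_\theta=\psi_0(T_\theta F,T_\theta p)$ with these representatives.

Fix $s'\in(\sigma_k,s)$ and $\eta=(s-s')/(d+1)$. Let $U_j$ be the union of the cubes $Q$ of level $j$ on which $|H_j-H_{j-1}|$ somewhere exceeds $2^{-\eta j}$, for $H=p$ or $H=F$. The Lipschitz bound gives
$$
\int_{3Q}|H_j-H_{j-1}|\ge2^{-(d+1)\eta j}\operatorname{vol}(Q)/C.
$$
Hence $\operatorname{vol}(U_j)\le C2^{-js'}$. Let $V_b$ be the union of the $U_j$ with $2^b<j\le2^{b+1}$. At every point and for every $b$,
$$
|H-H_{2^b}|\le C\delta_b^\eta+C\sum_{b'\ge b}1_{V_{b'}}. \tag{$*$}
$$

*Small scales.* Let $\tilde V_b$ be obtained by tripling each cube of $V_b$. It is a $b$-set for the exponent $s'$, and it has volume at most $C\delta_b^{s'}$. Take $\gamma$ and $\ell_b$ from Lemma A1, and decrease $\gamma$ so that $\gamma\le\eta\wedge(s'/2)$.

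The set $\tilde V_b$ contains the $\delta_b^2$-neighborhood of $V_b$. There is therefore a set $\Theta^b\subset\Theta_{\mathbf Q}$ of at most $C\delta_b^{-2km}$ points such that every $\theta\in\Theta$ satisfies $T_\theta1_{V_b}\le T_{\tilde\theta}1_{\tilde V_b}$ on $[0,1]^d$ for some $\tilde\theta\in\Theta^b$.

Let $b_n$ be the least $b$ with $\delta_b^\gamma\le n^{-2}$. For large $n$, we have $\delta_{b_n}^\gamma\ge n^{-4}$. For $b\ge b_n$, consider two events.

The first is that $T_{\tilde\theta}1_{\tilde V_b}(X_i)>\ell_b$ for some $i\le n$ and $\tilde\theta\in\Theta^b$. By (A.6), its probability is at most $Cn\delta_b^\gamma\le C\delta_b^{\gamma/2}$.

The second is that, for some $\tilde\theta\in\Theta^b$, at least $L$ observations have $T_{\tilde\theta}1_{\tilde V_b}(X_i)>\delta_b^\gamma$. By (A.1) and Markov's inequality, a given observation does so with probability at most $C\delta_b^\gamma$. For a fixed integer $L\ge1+4km/\gamma$, the probability of this event is at most
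$$
C\delta_b^{-2km}(Cn\delta_b^\gamma)^L\le C\delta_b^{\gamma/2}.
$$

With probability at least $1-C/n$, neither event occurs for any $b\ge b_n$. In that case
$$
\sup_\theta\sum_{i=1}^n\sum_{b\ge b_n}T_\theta1_{V_b}(X_i)\le\sum_{b\ge b_n}(L\ell_b+n\delta_b^\gamma)\le C\mu_n,
$$
where $\mu_n\triangleq n^{-1}+\sum_{b\ge b_n}\ell_b\to0$. Choose $A\ge4+4/\gamma$. Then $(*)$ with $b=b_n$ and the Lipschitz bound on $H_{2^{b_n}}$ give, on the same event,
$$
\sup_\theta\sum_{i=1}^n|T_\theta H(X_i)-T_{\theta^\circ}H(X_i)|\le C\mu_n\qquad(H=p,F).
$$

*Denominators.* Put $\kappa=\sqrt{\mu_n/n}$. By (A.2),
$$
|g_\theta-g_{\theta^\circ}|\le2\cdot1\{T_{\theta^\circ}p\le\kappa\}+\kappa^{-1}\sum_{H=p,F}|T_\theta H-T_{\theta^\circ}H|.
$$
By (A.1) and (A.4), $\mathbf E\max_{\Theta_n}\mathbf P_n\{T_\theta p\le\kappa\}\le C\kappa+C(\log n)/n$. Hence
$$
\mathbf E^*\sup_\theta\mathbf P_n|g_\theta-g_{\theta^\circ}|\le C\Big(\kappa+\frac{\mu_n}{n\kappa}+\frac{\log n}n\Big)=o(n^{-1/2}).
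$$
For each $\theta$, the quantity $\mathbf P|g_\theta-g_{\theta^\circ}|$ is the expectation of its sample counterpart, so it obeys the same bound. ■

In the next lemma, functions are extended periodically in $u\in\mathbf T$. For functions supported in $[0,1]^d$, this does not change $T_\theta H$ on $[0,1]^d$.

**LEMMA A3.** *Let $H$ be a complex function of norm one in $L_2(\mathbf T\times[0,1]^m)$. For $0<\varepsilon<1$, every $\varepsilon$-separated subset of $\{T_\theta H:\theta\in\Theta\}$ has at most $C\varepsilon^{-6km}$ elements, where $C$ depends only on $d$.*

**Proof of Lemma A3.** Write $H(u,v)=\sum_\xi e_\xi(u)h_\xi(v)$, where $e_\xi(u)=(2d)^{-k/2}e^{i\pi\xi'u/d}$. Let $\Pi_z$ be the orthogonal projection of $L_2([0,1]^m)$ onto the function $e^{-i\pi z'v/d}$. Direct substitution gives
$$
T_\theta H=\sum_\xi e_\xi\,\Pi_{\theta'\xi}h_\xi. \tag{A.9}
$$

Fix a unit vector $h\in L_2([0,1]^m)$. The map $z\mapsto\Pi_zh$ is $C$-Lipschitz. Its norm is $|\hat h(z)|$, where $\hat h(z)=\int e^{i\pi z'v/d}h(v)\,dv$. Summing over the unit lattice cubes $I$ of $\mathbf R^m$, Sobolev's inequality and Plancherel's identity give
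$$
\sum_I\sup_I|\hat h|^2\le C\sum_{l\le m}\int|\nabla^l\hat h|^2\le C.
$$
Thus $|\hat h|$ exceeds $\varepsilon/4$ on at most $C\varepsilon^{-2}$ unit cubes. Subdivide each of them into cubes of side at most $\varepsilon/C$. We obtain at most $C\varepsilon^{-3}$ hyperplanes with the following property: if $z$ and $\tilde z$ have the same sign pattern relative to them, then $\|\Pi_zh-\Pi_{\tilde z}h\|\le\varepsilon/2$.

Suppose that $\theta_1,\dots,\theta_D$ give an $\varepsilon$-separated set, with $D\ge2$. Draw $\xi$ with probability $\|h_\xi\|^2$. For $j\ne l$, the variable
$$
Z_{jl}=\|(\Pi_{\theta_j'\xi}-\Pi_{\theta_l'\xi})h_\xi\|/\|h_\xi\|
$$
is at most one, and $\mathbf EZ_{jl}^2\ge\varepsilon^2$ by (A.9). It therefore exceeds $\varepsilon/2$ with probability at least $3\varepsilon^2/4$. By a union bound, there are $J=\lceil3\varepsilon^{-2}\log D\rceil$ frequencies such that every pair has $Z_{jl}>\varepsilon/2$ for at least one of them.

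For each of these frequencies, take the hyperplanes associated with $h_\xi/\|h_\xi\|$. Because $\theta\mapsto\theta'\xi$ is linear, the points $\theta_j$ have distinct sign patterns relative to at most $CJ\varepsilon^{-3}$ affine functions on $\mathbf R^{km}$. There are at most $(CJ\varepsilon^{-3})^{km}$ such patterns. Hence
$$
D\le(C\varepsilon^{-5}\log D)^{km}\le C\varepsilon^{-5km}D^{1/6},
$$
which proves the lemma. ■

**LEMMA A4.** *Let $S\subset\mathbf R^{k+1}$ be a Nikodym set. Let $O$ be an open set containing every image of $S$ under an invertible rational affine map. For almost every $x$, there is a dense $G_\delta$ set of vectors $w$ such that $x+tw\in O$ for almost every $t\in\mathbf R$.*

**Proof of Lemma A4.** Apply Lebesgue's density theorem on each line that meets $S$ in positive length. By countable subadditivity, there are $\rho_0>0$, a set $G$ of positive outer measure, and vectors $w(x)\ne0$ such that
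$$
\int_{1-\rho}^{1+\rho}1_S(x+tw(x))\,dt>\rho\qquad(x\in G,\ 0<\rho\le\rho_0).
$$
By countable subadditivity again, there is $w_0\ne0$ such that $\{x\in G:w(x)\in B\}$ has positive outer measure for every neighborhood $B$ of $w_0$.

For rational $0<\rho\le\rho_0$, define
$$
\Omega_\rho\triangleq\Big\{(x,w):\int_{1-\rho}^{1+\rho}1_O(x+tw)\,dt>\rho\Big\}.
$$
This set is open by Fatou's lemma. Fix an open ball $B$, and let $G_B$ be the open set of $x$ for which $(x,w)\in\Omega_\rho$ for some $w\in B$. Choose an invertible rational matrix $L$ with $Lw_0\in B$. Then $G_B$ contains every rational translate of $\{Lx:x\in G,\ Lw(x)\in B\}$, a set of positive outer measure. The intersection of all rational translates of $G_B$ is therefore Borel, not null, and invariant under rational translations. Hence it has full measure, and so does $G_B$.

Let $B$ run through a countable base. For almost every $x$, all the sections $\{w:(x,w)\in\Omega_\rho\}$ are then open and dense. Fix such an $x$. By Baire's theorem, a dense $G_\delta$ set of $w$ satisfies $(x,cw)\in\Omega_\rho$ for all rational $c\ne0$ and all rational $0<\rho\le\rho_0$.

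For such a $w$, the set $\{t:x+tw\notin O\}$ fills less than half of each interval $[c-|c|\rho,\,c+|c|\rho]$. Every $t\ne0$ lies in arbitrarily short intervals of this kind. The set therefore has no density point other than possibly zero, and so it is null. ■
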